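\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\K}{\mathbb K}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Random covers from boundedly many isometries]{Random $\epsilon$-covers of high-dimensional symmetric spaces from boundedly many isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M$ be an irreducible symmetric space of compact type, of dimension $d$ and diameter $1$, and let $\epsilon,\delta\in(0,\frac12]$. We show that
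\[O\Big(1+\frac{\ln(1/\epsilon)}{\sqrt d}+\ln\frac1\delta\Big)\]
Haar-random isometries suffice for their words of length $O(d\ln(1/\epsilon))$ to produce, with probability $1-\delta$, an equidistributed $\epsilon$-cover of $\M$. The implied constants are absolute. For fixed $\delta$ the number of isometries is therefore bounded whenever $\epsilon\ge e^{-\sqrt d}$; the earlier bound was of order $d\ln(1/\epsilon)$. The main step is that $O(\ln(1/\delta))$ Haar-random elements of a compact connected simple Lie group $\K$ have, with probability $1-\delta$, a uniform spectral gap in all nontrivial irreducible representations of dimension at most $\exp((\dim\K)^{3/2})$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\M=\K/\mathbb H$ be a compact connected Riemannian symmetric space of dimension $d$, with $\K$ a compact connected semisimple Lie group. Draw $k$ independent Haar-random elements of $\K$, form all words of length $\ell$ in them, and apply these words to a point of $\M$. This paper asks how small $k$ can be if the resulting set is to be an equidistributed $\epsilon$-cover with $\ell=O(d\ln(1/\epsilon))$. Chakraborty \cite{Ch} obtained success probability $1-\delta$ with $k=O_\M(d\ln(1/\epsilon)+\ln(1/\delta))$. We show that, on irreducible spaces, the dimension helps rather than hurts. For fixed $\delta$, an absolute constant number of isometries suffices at all scales down to $e^{-\sqrt d}$ times the diameter.

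We first describe earlier work. Alon and Roichman \cite{AR} proved that logarithmically many random elements of a finite group generate an expander. Landau and Russell \cite{LR} derived this from the matrix tail bound of Ahlswede and Winter \cite{AW}. Narayanan \cite{Na} combined that bound with a truncation of the heat kernel to cover compact Lie groups, and the method was extended to spheres in \cite{CN} and to symmetric spaces in \cite{Ch}. Dulian and Sawicki \cite{DS} used matrix concentration in the same way for unitary designs. This method needs about $\ln\dim\pi$ generators to control a representation $\pi$, which is the origin of the factor $d\ln(1/\epsilon)$.

For a bounded number of Haar-random elements of $SU(N)$, Hastings \cite{Ha} treated the adjoint representation, and Hastings and Harrow \cite{HH} treated tensor powers. Magee and de la Salle \cite{MS} proved strong convergence, and hence an asymptotically optimal gap, in all nontrivial irreducible representations of dimension at most $\exp(N^\alpha)$ with $\alpha<1/42$. Chen, Garza-Vargas and van Handel \cite{CGH} extended this to $\alpha<1/3$. Covering $SU(N)$ by the heat kernel method, even at a fixed scale, calls for representations of dimension $\exp(CN^2)$. We reach $\exp(N^3)$, with a gap that is constant but not optimal.

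For a fixed group, Bourgain and Gamburd \cite{BG} and Benoist and de Saxc\'e \cite{BdS} proved a full spectral gap for algebraic generators of dense subgroups. Varj\'u \cite{Va} proved a gap decaying polylogarithmically for arbitrary such generators. The constants in these results depend on the group and the generators. Whether almost every tuple has a full gap is a conjecture of Gamburd, Jakobson and Sarnak \cite{GJS}; see \cite{PS}. We do not prove it: for fixed $\M$ and $\epsilon\to0$, our $k$ still grows like $\ln(1/\epsilon)$.

The main difficulty is to show that random words of length $N^2$ or more in $N\times N$ matrices return near the identity with exponentially small probability. We perturb one generator by a small Gaussian. The derivatives of two typical words are then far apart, so their linearizations rarely collide. This is useful only for words whose Taylor remainder is small, and the remaining words might be exactly those that return. We exclude this by showing that a large return probability forces a stationary reversible Markov chain confined to a small set. Along any such chain the remainder is small, by the martingale method used for Markov type in \cite{NPSS,NP}.

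\subsection{Main results}
We scale the metric so that $\M$ has diameter $1$, and write $\sigma^\M$ for the invariant probability measure. Let $r$ be the number of simple factors of $\K$, and $d_*$ the least of their dimensions. Let $\mathcal S=\{s_1,\dots,s_k\}$ be a multiset of independent Haar-random elements of $\K$, and put $\hat{\mathcal S}=\mathcal S\sqcup\mathcal S^{-1}$. Words are counted with multiplicity. In the three theorems, $C$ is an absolute constant and $\delta\in(0,\frac12]$.

\begin{theorem}\label{thm:cover}
Let $\epsilon\in(0,\frac12]$ and
\[k\ge C\Big(r+\frac{d\ln(1/\epsilon)}{d_*^{3/2}}+\ln\frac1\delta\Big).\]
With probability at least $1-\delta$, the following hold for all $p\in\M$ and all $\ell\ge Cd\ln(1/\epsilon)$:
\begin{enumerate}
\item $\hat{\mathcal S}^\ell p$ is an $\epsilon$-cover of $\M$;
\item the empirical measure $\nu_{\ell,p}$ of $\hat{\mathcal S}^\ell p$ satisfies $W_1(\sigma^\M,\nu_{\ell,p})\le\epsilon$.
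\end{enumerate}
\end{theorem}

If $\M$ is irreducible and $\K$ is its connected isometry group, then $r\le2$ and $d\le d_*$. This gives the bound in the abstract. On the sphere $\mathbb S^d$ we have $d_*\asymp d^2$, so for fixed $\delta$ a bounded $k$ suffices for all $\epsilon\ge e^{-d^2}$. Since an $\epsilon$-cover of the sphere has at least $(c/\epsilon)^d$ points, the word length is then optimal up to a constant.

Let $\mathcal E_\lambda$ be the span of the Laplace eigenfunctions of $\M$ with eigenvalue at most $\lambda$.

\begin{theorem}\label{thm:design}
Let $\lambda>0$, $\upsilon\in(0,\frac12]$ and $k\ge C(r+d_*^{-3/2}\ln\dim\mathcal E_\lambda+\ln(1/\delta))$. With probability at least $1-\delta$, for all $p\in\M$ and all $\ell\ge C\ln(\dim\mathcal E_\lambda/\upsilon)$, the multiset $\hat{\mathcal S}^\ell p$ is an $\upsilon$-approximate $(\lambda,2)$-design. That is,
\[\Big|\int\phi\,d\nu_{\ell,p}-\int\phi\,d\sigma^\M\Big|\le\upsilon\|\phi\|_{L^2}\qquad(\phi\in\mathcal E_\lambda).\]
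\end{theorem}

The proofs of both theorems apply unchanged to $\mathcal S$ in place of $\hat{\mathcal S}$. They also apply to any $\K$-invariant metric of nonnegative Ricci curvature on $\K/\mathbb H$, for instance to $\K$ acting on itself. Both rest on the following result.

\begin{theorem}\label{thm:gap}
Let $\Lambda\ge1$ and $k\ge C(r+\Lambda+\ln(1/\delta))$. With probability at least $1-\delta$,
\[\Big\|\frac1k\sum_{j=1}^k\pi(s_j)\Big\|\le1-\frac1C\]
for every nontrivial irreducible representation $\pi$ of $\K$ with $\ln\dim\pi\le\Lambda d_*^{3/2}$.
\end{theorem}

For example, the irreducible constituents of $U^{\otimes t}\otimes\bar U^{\otimes t}$, $U\in SU(N)$, have dimension at most $(2t+1)^{N(N-1)/2}$ by Weyl's formula. So $O(\ln(1/\delta))$ Haar-random elements of $SU(N)$ form, with probability $1-\delta$, a tensor product expander of every order $t\le e^N$.

\section{Preliminaries}

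The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

\subsection{Some algebraic and probabilistic preliminaries}
Let $G$ be $SU(N)$, $SO(N)$, or the compact symplectic group of $N\times N$ complex matrices. We assume that $N$ exceeds a large absolute constant. Let $\tilde G$ be the simply connected cover of $G$ and $\mathfrak g$ its Lie algebra. We write $\Tr$ for the trace, $\tr$ for the normalized trace, $\|\cdot\|_p$ for the Schatten norm defined by $\tr$, and $\|\cdot\|_\HS$ for the unnormalized Hilbert--Schmidt norm.

An $N\times N$ matrix is \emph{$(\kappa,\rho)$-large} if at least $\kappa N$ of its singular values are at least $\rho$. An element $s\in G$ is \emph{$(\kappa,\rho)$-spread} if $s-z$ is $(\kappa,\rho)$-large for all $z\in\mathbb C$; compare \cite{AGL}. We use the following standard facts.

\smallskip
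(P1) If $f$ is $L$-Lipschitz on $G$ or $G^2$ for $\|\cdot\|_\HS$, then $\PP(|f-\E f|>u)\le4e^{-cNu^2/L^2}$ under Haar measure \cite[Chapter 5]{Me}.

(P2) Let $x\in\mathbb R^n$ be uniform on the unit sphere, or Gaussian with covariance $I/n$. Suppose that a linear map $M$ has at least $n'$ singular values $\ge\rho$, where $\kappa n\le n'\le n/2$. Then $\PP(|Mx-z|\le u)\le(C_\kappa u/\rho)^{n'}$ for every $z$. Indeed, a $j$-dimensional marginal of $x$ has density at most $(Cn)^{j/2}$ for $j\le n-2$.

(P3) For $0<\rho\le1$, the matrices of norm at most $3$ that are not $(\kappa,\rho)$-large are covered by $(C/\rho)^{4\kappa N^2}$ operator norm balls of radius $2\rho$. To see this, discard the small singular values, factor through $\mathbb C^{\lfloor\kappa N\rfloor}$, and take nets for the two factors.

(P4) For matrix-valued martingale differences $M_j$ and $p\ge2$, one has $\|\sum M_j\|_{L^p}^2\le(p-1)\sum\|M_j\|_{L^p}^2$, where $\|M\|_{L^p}^p=\E\|M\|_p^p$ \cite{RX}.

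(P5) Let $A_1,\dots,A_B$ be independent Hermitian $n\times n$ matrices with $\E e^{A_j}\preceq\theta I$. Then $\PP(\lambda_{\max}(\sum A_j)\ge u)\le n\theta^Be^{-u}$ \cite{AW}.

(P6) A compact simple Lie group has at most $n$ irreducible representations of dimension at most $n$ \cite{GLM}. Hence $\sum_\pi(\dim\pi)^{-2}\le2^r$, the sum being over the irreducible representations of $\K$.

\smallskip
Let $X$ run over an orthonormal basis of $(\mathfrak g,\|\cdot\|_\HS)$. For $A,B\in G$ we have the Casimir identities
\begin{equation}\label{casimir}
\begin{split}
\sum_X\Tr(XAXB)&=-\beta(\Tr A\Tr B-R_1),\\
\sum_X\Tr(XA)\Tr(XB)&=-\beta(\Tr AB-R_2).
\end{split}
\end{equation}
For $SU(N)$, $\beta=1$, $R_1=\Tr(AB)/N$ and $R_2=\Tr A\Tr B/N$. For the other groups, $\beta=\frac12$ and $R_2=\pm R_1=\Tr(A^{-1}B)$. In particular, $\sum X^2$ is the scalar $-(\beta N+O(1))$, and
\begin{equation}\label{trad}
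\big|\Tr\Ad(y)-\beta|\Tr y|^2\big|\le N\qquad(y\in G).
\end{equation}

\subsection{Some estimates on the heat kernel on $\M$}
Let $H_t(x,y)$ be the kernel of $e^{t\Delta_\M}$ with respect to $\sigma^\M$. Let $d_\lambda$ be the multiplicity of the eigenvalue $\lambda$ of $-\Delta_\M$. By homogeneity, $H_t(x,x)=\sum_\lambda e^{-t\lambda}d_\lambda$.

\begin{lemma}\label{heat}
Let $0<\epsilon\le\frac12$ and $t=\epsilon^2/d$, and define $\lambda_*$ by $e^{-t\lambda_*}=(\epsilon/2)^d$. Then
\[\sum_\lambda e^{-t\lambda}d_\lambda\le(2/\epsilon)^d,\qquad\dim\mathcal E_{\lambda_*}\le(2/\epsilon)^{2d},\qquad\sum_{\lambda>\lambda_*}e^{-3t\lambda}d_\lambda\le\epsilon/2.\]
Moreover, $\int\operatorname{dist}(x,y)^2H_{3t}(x,y)\,d\sigma^\M(y)\le6\epsilon^2$.
\end{lemma}

\begin{proof}
The Ricci curvature is nonnegative. So the Li--Yau inequality \cite{LY} gives $H_t(x,x)\le2^{d/2}e^{\operatorname{dist}(x,y)^2/4t}H_{2t}(x,y)$. Integrate over the ball $B(x,\epsilon)$, whose measure is at least $\epsilon^d$ by Bishop--Gromov comparison. This proves the first bound, and the next two follow from it. The last follows from the Laplacian comparison $\Delta_\M\operatorname{dist}(x,\cdot)^2\le2d$.
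\end{proof}

\section{Decay of characters}

Let $\pi$ be a nontrivial irreducible representation of $\tilde G$. Put $D=\ln\dim\pi$, so that $D\ge\ln N$, and let $\bar\chi_\pi=\tr\pi$. The function $|\bar\chi_\pi|$ descends to $G$. Related character estimates appear in \cite{AGL,AGKL}. We need a power saving even when $\tr s$ is a constant or $s$ is very close to a scalar, and we give a direct proof.

\begin{proposition}\label{char}
Let $s\in G$.
\begin{enumerate}
\item If $|\tr s|\le\min\{\frac12,(D/N^2)^{1/250}\}$, then $|\bar\chi_\pi(s)|\le5e^{-cD}$.
\item For $\kappa\in(0,\frac12]$ there is $A_\kappa$ with the following property. If $N\ge A_\kappa$, $D\ge A_\kappa N^2$ and $s$ is $(\kappa,e^{-D/(A_\kappa N^2)})$-spread, then $|\bar\chi_\pi(s)|\le e^{-D/A_\kappa}$.
\end{enumerate}
\end{proposition}

Let $\omega=\sum a_j\omega_j$ be the highest weight, $v$ a unit highest weight vector, and $\varphi_\omega(s)=|\langle\pi(s)v,v\rangle|$. Let $x\in G$ be Haar-random and put $s'=x^{-1}sx$. Schur's lemma gives $|\bar\chi_\pi(s)|\le\E\varphi_\omega(s')$. Also $\varphi_{\omega+\omega'}=\varphi_\omega\varphi_{\omega'}$, so discarding fundamental weights only increases $\varphi_\omega$.

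Let $f_1,f_2,\dots$ be the standard orthonormal weight vectors of $\mathbb C^N$. For the orthogonal and symplectic groups, let $\iota$ be the real or quaternionic structure and $n=\lfloor N/2\rfloor$. For $SU(N)$, put $\iota=0$. Then $\varphi_{\omega_j}(s')$ is the modulus of the determinant of the compression of $s'$ to $U_j=\operatorname{span}(f_1,\dots,f_j)$. The spin weights are exceptions. For them one takes the square root, and $U_j$ is $\operatorname{span}(f_1,\dots,f_n)$ or $\operatorname{span}(f_1,\dots,f_{n-1},\iota f_n)$. Let $P_j$ be the projection onto $U_j$. Then
\begin{equation}\label{minor}
\begin{split}
\varphi_{\omega_j}(s')&\le\exp\big(-\tfrac14\|(1-P_j)s'P_j\|_\HS^2\big),\\
\varphi_{\omega_j}(s')&\le\big(\|P_js'P_j\|_\HS^2/j\big)^{j/2}\qquad(j\le N/4).
\end{split}
\end{equation}

Let $\lambda$ be the partition with $a_j$ columns of length $j$ for each $j\le N/2$. Let $S_\lambda$ be the corresponding representation of $U(N)$. We may assume that $\ln\dim S_\lambda\ge D/2$. For $SU(N)$, pass to the dual of $\pi$ if necessary, using that dimension is submultiplicative and increasing in the highest weight. For the other groups, $S_\lambda$ contains the representation of highest weight $\lambda$, and $\lambda-\omega$ is dominant.

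Write $\lambda_i$ for the row lengths and $\lambda'_l$ for the column lengths of $\lambda$. Put $\theta_l=(\lambda'_l+l)/N$ and
\[q=\sum_{l\le N}\lambda'_l,\qquad\Sigma_1=\sum_{l\le N}\lambda'_l\ln_+\frac1{\theta_l},\qquad\Sigma_2=N\sum_i\ln_+\frac{\lambda_i}N.\]
Both $q$ and $\Sigma_1$ are at most $N^2$.

\begin{lemma}\label{dim}
$D/2\le4q+\Sigma_1+\Sigma_2$.
\end{lemma}

\begin{proof}
Split the columns of $\lambda$ into three groups. The dimension of $S_\lambda$ is at most the product of the three corresponding dimensions. Let $l_0$ be the largest $l$ with $\lambda'_l\ge l$.

The columns $l\le l_0$ contribute at most $\prod\binom N{\lambda'_l}\le\prod(2e/\theta_l)^{\lambda'_l}$.

The columns $l_0<l\le N$ form rows of lengths $\alpha_i$, $i\le l_0$. They contribute at most
\[\prod_i\binom{N+\alpha_i}{\alpha_i}\le\prod_i2^{\alpha_i+l_0}\prod_{l=l_0+1}^{l_0+\alpha_i}\frac{N+l}l\le2^q\prod_{l_0<l\le N}(4/\theta_l)^{\lambda'_l}.\]

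The columns $l>N$ contribute at most $\prod_{\lambda_i>N}\binom{\lambda_i}N\le e^{q+\Sigma_2}$. Multiplying the three bounds proves the lemma.
\end{proof}

\begin{lemma}\label{short}
Put $\zeta=1/250$, $\mathcal C=\{l:D/(4N^2)\le\theta_l\le\frac14\}$ and $\Sigma_1'=\sum_{l\in\mathcal C}\lambda'_l\ln(1/\theta_l)$. Under the hypothesis of Proposition \ref{char}(1),
\[\E\varphi_\omega(s')\le5e^{-cq}\qquad\text{and}\qquad\E\varphi_\omega(s')\le C^qe^{-\zeta\Sigma'_1}.\]
\end{lemma}

\begin{proof}
A diagonal entry of $s'$ in the weight basis has mean $\tr s$, and variance $O(1/N)$ by (P1). An off-diagonal entry of $P_js'P_j$ has second moment at most $1/(N-2)$. This follows by conditioning on one of the two vectors and applying Schur's lemma to its stabilizer. Thus, with $n_j=\dim U_j\le N/2$,
\begin{equation}\label{mom}
\E\|P_js'P_j\|_\HS^2\le n_j\big(|\tr s|^2+(n_j+C)/N\big).
\end{equation}

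Let $Q^2=\sum_{l\le N}\|(1-P_{\lambda'_l})s'P_{\lambda'_l}\|_\HS^2$, with $P_0=0$. By \eqref{mom}, $\E Q^2\ge q/5$. As a function of $x$, $Q$ is $2\sqrt{\min(q,N)}$-Lipschitz. So (P1) gives $\E Q\ge\sqrt{q/6}$, and then $\PP(Q\le\sqrt q/4)\le4e^{-cq}$. Since $\varphi_\omega(s')\le e^{-Q^2/4}$, the first bound follows.

Next let $Q^2=\sum_{l\in\mathcal C}\theta_l^{-2\zeta}\|P_{\lambda'_l}s'P_{\lambda'_l}\|^2_\HS$ and $q'=\sum_{l\in\mathcal C}\lambda'_l$. We may assume $q'>0$. For $l\in\mathcal C$ we have $|\tr s|\le(4\theta_l)^\zeta$, so \eqref{mom} gives $\E Q^2\le Cq'$. The square of the Lipschitz constant of $Q$ is at most $4\sum_{l\le N}(N/l)^{1/2}\le8N$. Hence $\E Q^{q'}\le(Cq')^{q'/2}$ by (P1). Finally, \eqref{minor} and the inequality of arithmetic and geometric means give $\varphi_\omega(s')\le e^{-\zeta\Sigma_1'}(Q^2/q')^{q'/2}$.
\end{proof}

\begin{lemma}\label{long}
Let $\kappa\le\frac12$ and $\rho\le1$, and let $N$ be large in terms of $\kappa$. If $s$ is $(\kappa,\rho)$-spread, then $\E\varphi_\omega(s')\le(C/\rho)^{Cq}e^{-c\Sigma_2}$, with constants depending only on $\kappa$.
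\end{lemma}

\begin{proof}
We reveal the vectors $y_i=xf_i$ one at a time. Let $V$ be the span of the revealed vectors and their images under $\iota$, and suppose $\dim V\le N/2$. Suppose that a real-linear map $M$, restricted to $V^\perp$, has at least $n'$ singular values $\ge1$, where $cN\le n'\le N/2$. Then the next vector $y$ satisfies
\begin{equation}\label{next}
\PP(|My|\le u\mid\text{past})\le(Cu)^{n'/4}.
\end{equation}
In the unitary and symplectic cases $y$ is uniform on the sphere of $V^\perp$, so this follows from (P2). In the orthogonal case $\sqrt2y=x'+ix''$ with $x',x''$ real and orthonormal. On the real or on the imaginary part of $V^\perp$, the map $M$ has at least $n'/2$ singular values $\ge\frac12$. Condition on the other part of $y$ and apply (P2).

\emph{A negative moment.} Put $p_0=\lfloor\kappa N/1000\rfloor$ and $\vartheta=\kappa N/240$. Let $p\le p_0$, and let $V_p$ be the span of $y_i,\iota y_i$ for $i\le p$. Let $Z=(z_1,\dots,z_p)$, where $z_i$ is the projection of $sy_i$ onto $V_p^\perp$. Put $\vol Z=\det(Z^*Z)^{1/2}$. We claim that
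\begin{equation}\label{negmom}
\E(\vol Z)^{-2\vartheta}\le(C/\rho)^{pN}.
\end{equation}
The number $\vol Z$ equals the Gram volume of all the triples $(y_i,\iota y_i,sy_i)$, $i\le p$; for $SU(N)$ omit $\iota y_i$. Project the $i$th triple orthogonally to the earlier ones, and let $\sigma_i\le1$ be its least singular value. Then $\vol Z\ge\prod\sigma_i^3$.

For a unit vector $(\alpha_1,\alpha_2,\alpha_3)\in\mathbb C^3$, consider the real-linear map $M=\alpha_1+\alpha_2\iota+\alpha_3s$, with $\alpha_2=0$ for $SU(N)$. Either its linear part $\alpha_1+\alpha_3s$ or its antilinear part $\alpha_2\iota$ has at least $2\kappa N$ real singular values $\ge\rho/3$. This is seen by distinguishing the cases $|\alpha_2|\ge\frac13$, $|\alpha_3|\ge\frac13$, and neither. The two parts are $(M\mp iMi)/2$, so $M$ has at least $\kappa N$ such singular values. Restricting to $V_{i-1}^\perp$ and projecting away from the earlier triples loses at most $10p_0$ of them.

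By \eqref{next} and a $u$-net of coefficient vectors,
\[\PP(\sigma_i\le u\mid\text{past})\le(C/u)^6(Cu/\rho)^{\kappa N/8}.\]
For $u\le(\rho/C)^2$ this is at most $u^{\kappa N/20}$. Hence $\E[\sigma_i^{-6\vartheta}\mid\text{past}]\le(C/\rho)^N$, which proves \eqref{negmom}.

\emph{Columns of length at most $p$.} Put $b_i=\lambda_i-\lambda_{p+1}+N$. By \eqref{minor}, $\varphi_\omega(s')\le e^{pN/4}\prod_{i\le p}e^{-b_i|z_i|^2/4}$. Use $e^{-u}\le(\vartheta/u)^\vartheta$, Hadamard's inequality $\prod|z_i|\ge\vol Z$, and \eqref{negmom}. This gives
\begin{equation}\label{top}
\E\varphi_\omega(s')\le(C/\rho)^{pN}\prod_{i\le p}(N/b_i)^\vartheta.
\end{equation}
If at most $p_0$ rows are longer than $N$, let $p$ be their number. Then $b_i\ge\lambda_i$ and $pN\le q$, and the lemma follows.

\emph{Longer columns.} Otherwise take $p=p_0$ and put $a=\lambda_{p_0+1}>N$. Now $q\ge cN^2$, and $b_i/N\ge\lambda_i/a$ in \eqref{top}. For $l\le p_0/10$ let $y'_l=\iota y_{p_0+l}$; for $SU(N)$ let $y'_l=y_{N+1-l}$. These vectors are orthogonal to $V_{p_0}$ and to every $xU_j$ under consideration. The $a$ columns of length greater than $p_0$ therefore give
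\[\varphi_\omega(s')\le\prod_l\exp(-a|Z^*y'_l|^2/4).\]

Put $u_0=(N/a)^{1/4}$, and note that $\|Z\|\le1$. If fewer than $p_0/2$ singular values of $Z$ are $\ge u_0$, then $\vol Z\le u_0^{p_0/2}$. By \eqref{negmom}, this has probability at most $(C/\rho)^{p_0N}u_0^{\vartheta p_0}$. Otherwise \eqref{next} applies to each successive $y'_l$ with $n'=p_0/2$, and gives $\PP(|Z^*y'_l|\le u\mid\text{past})\le(Cu/u_0)^{p_0/8}$. Integrating, each factor in the product has conditional mean at most $(C\sqrt{N/a}/u_0)^{p_0/8}=(Cu_0)^{p_0/8}$. Thus
\[\E\varphi_\omega(s')\le(C/\rho)^{CN^2}(N/a)^{cN^2}.\]
Since $\Sigma_2\le CN\sum_{i\le p_0}\ln(\lambda_i/a)+N^2\ln(a/N)$, the geometric mean of this bound and \eqref{top} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{char}]
(1) There are at most $D/(4N)$ columns with $\theta_l<D/(4N^2)$, and each contributes at most $N$ to $\Sigma_1$. The columns with $\theta_l>\frac14$ contribute at most $2q$ in total. So Lemma \ref{dim} gives $D/4\le6q+\Sigma_1'+\Sigma_2$. The condition $|\tr s|\le\frac12$ makes $s$ a $(\frac1{10},\frac1{10})$-spread element. Take a weighted geometric mean of the three bounds in Lemmas \ref{short} and \ref{long}, with enough weight on $5e^{-cq}$ to absorb the factors $C^q$.

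(2) If $A_\kappa\ge20$, Lemma \ref{dim} gives $\Sigma_2\ge D/4$. Lemma \ref{long} then bounds $|\bar\chi_\pi(s)|$ by $\exp(CD/A_\kappa-cD/4)$. Take $A_\kappa$ large.
\end{proof}

\section{Traces of random words}

Let $F_k$ be the free group on $x_1,\dots,x_k$. Let $\mu=\mu_k$ be the measure with mass $\frac12$ at the identity and $\frac1{4k}$ at each $x_i^{\pm1}$. Powers of measures are convolution powers. For a finite-dimensional unitary representation $\varrho$ of $F_k$, put
\[\mathcal L_k=\sum_{i=1}^k\big(2-\varrho(x_i)-\varrho(x_i)^{-1}\big).\]
Let $\mathfrak m_\varrho(\gamma)$ be the proportion of eigenvalues of $\mathcal L_k$ that are at most $\gamma$. The operator $\varrho(\mu)=1-\mathcal L_k/4k$ has spectrum in $[0,1]$. So for $0<\gamma\le1$,
\begin{equation}\label{mass}
e^{-\gamma n}\mathfrak m_\varrho(\gamma)\le\tr\varrho(\mu)^n\le\mathfrak m_\varrho(\gamma)+e^{-\gamma n/4k}.
\end{equation}
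Adding generators can only decrease $\mathfrak m_\varrho(\gamma)$.

\begin{definition}
A tuple $g\in G^k$ has \emph{property $E(h,\tau,L)$} if
\[\mu^n\{w:|\tr w(g)|>\tau\}\le e^{-h}\qquad\text{for all }n\ge Lh.\]
We call $h$ the \emph{level}, and always take $L\ge1$.
\end{definition}

\subsection{Adjoining a generator}
Let $a$ be a new generator, and use the same letter for its value in $G$. For an integer $b\ge1$, define a symmetric measure on $F_{k+1}$ by
\[\nu=\mu^b*\tfrac12(\delta_a+\delta_{a^{-1}})*\mu^b.\]

\begin{lemma}\label{compare}
Let $\varrho$ be a finite-dimensional unitary representation of $F_{k+1}$, let $0<\gamma\le\frac1{100}$, and let $m$ be even. Then $\mathfrak m_\varrho(\gamma)\le(2e^{100\gamma b})^m\tr\varrho(\nu)^m$.
\end{lemma}

\begin{proof}
Let $v$ be a unit vector in the spectral subspace $\{\mathcal L_{k+1}\le\gamma\}$, and let $v'$ be its projection onto $\{\mathcal L_k\le100\gamma\}$. Then $|v-v'|\le0.1$ and $|\varrho(a)v-v|\le0.1$. Hence $\operatorname{Re}\langle\varrho(a)v',v'\rangle\ge\frac12$. The vector $v''=\varrho(\mu)^{-b}v'$ has norm at most $e^{50\gamma b}$, and $\langle\varrho(\nu)v'',v''\rangle\ge\frac12$. The map $v\mapsto v''$ is linear and injective. By the min-max principle, a proportion at least $\mathfrak m_\varrho(\gamma)$ of the eigenvalues of $\varrho(\nu)$ are at least $\frac12e^{-100\gamma b}$.
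\end{proof}

\begin{lemma}\label{transfer}
Let $H\ge300$ and $0<\ln(1/\tau)\le H/4$. Let $m\le H/100$ be even, with $bm\le L_1H$ and $L_1\ge1$. If $\nu^m\{|\tr w(g,a)|>\tau\}\le e^{-H}$, then $(g,a)$ has property $E(H/10,\tau^{3/4},L_2)$, where $L_2$ depends only on $k$ and $L_1$.
\end{lemma}

\begin{proof}
Choose an integer $j$ with $H':=2j\ln(1/\tau)\in[H/2,H]$. Let $\varrho$ be the $j$th tensor power of $\mathbb C^N\otimes\overline{\mathbb C^N}$, so that $\tr\varrho(w)=|\tr w|^{2j}$. Then $\tr\varrho(\nu)^m\le2e^{-H'}$. Lemma \ref{compare} with $\gamma=10^{-4}/L_1$ gives $\mathfrak m_\varrho(\gamma)\le2e^{-0.96H'}$. By \eqref{mass}, $\int|\tr w|^{2j}d\mu_{k+1}^n\le3e^{-0.96H'}$ for $n\ge(4k+4)H/\gamma$. Markov's inequality bounds the required probability by $3e^{-0.21H'}\le e^{-H/10}$.
\end{proof}

\subsection{A bound from concentration}
The next lemma uses the Schwinger--Dyson expansion, as in \cite{Ha}.

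\begin{lemma}\label{SD}
Suppose that $g$ has property $E(h,\tau,L)$. Let $b=\lceil Lh\rceil$ and $m\ge2$, and assume $h\ge100\ln(2m)$. Put
\[\tau'=\min\big\{30^m(\tau^{m/8}+N^{-1}),\ (4m)^{2m}(\tau^{m/8}+N^{-m/4})\big\}.\]
If $a$ is Haar-random and $u>0$, then
\[\E_a\,\nu^m\{|\tr w(g,a)|>\tau'+u\}\le e^{-hm/16}+4e^{-cu^2N^2/m^2}.\]
For $m=2$ this also holds with $\tau'=\tau^2+C/N$.
\end{lemma}

\begin{proof}
Up to conjugation, $w=u_1a^{\pm1}\cdots u_ma^{\pm1}$, where the $u_j$ are independent with law $\mu^{2b}$. Fix the signs. Call a \emph{monomial} a product of normalized traces of nonempty words such that each $u_j$ occurs exactly once, possibly inverted, and no two letters $a^{\pm1}$ are cyclically adjacent. Its \emph{degree} is the number of letters $a^{\pm1}$. Every trace contains some $u_j$, so a monomial has at most $m$ traces.

Let $F$ be a monomial of positive degree. Select a letter $a^{\pm1}$ by a fixed rule. Insert $X\in\mathfrak g$ after it if it is $a$, and before it if it is $a^{-1}$. The derivative of the result along $ae^{\theta X}$ has Haar mean zero. Sum over an orthonormal basis of $\mathfrak g$. The selected letter contributes $\pm(\beta N+O(1))F$. By \eqref{casimir}, each other letter contributes two monomials, whose degree is that of $F$ or is lower by two. So $\E_aF$ is a linear combination of at most $2m$ terms $\E_aF'$.

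If $F'$ has $1-e$ more traces than $F$, then $e\in\{0,1,2\}$ and the coefficient of $F'$ has modulus at most $2N^{-e}$. Call $e$ the \emph{defect} of the step. A step of defect zero splits a trace of degree $n$ into traces of degrees at most $j$ and $n-j$, and there is one such step for each $1\le j<n$.

Iterate, starting from $\tr w$. After $i$ steps of total defect $e$ there are $1+i-e$ traces, so $i<m+e$. Reaching degree zero takes at least $m/2$ steps.

First stop at degree zero, or as soon as the total defect reaches $m/4$. There are at most $(2m)^{2m}$ terminal monomials, and each is reached in at most $2m$ steps. Those with total defect less than $m/4$ have degree zero and at least $m/4$ traces. Let $M$ be the largest modulus among these. Then $|\E_a\tr w|\le(4m)^{2m}(M+N^{-m/4})$.

Alternatively, stop at degree zero or at the first step of positive defect. The number of sequences of steps of defect zero is at most $t_m$, where $t_0=t_1=1$ and $t_n=1+\sum_{0<j<n}t_jt_{n-j}$. The series $\sum_{n\ge1}t_nx^n$ equals $\frac12$ at $x=\frac15$, so $t_m\le5^m$. This gives $|\E_a\tr w|\le30^m(M+N^{-1})$.

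The traces in a monomial of degree zero are independent. Each is the trace of a word with law $\mu^n$ for some $n\ge2b$. If $M>\tau^{m/8}$, then in one of the monomials at least $m/8$ traces exceed $\tau$ in modulus. This has probability at most $(2m)^{2m}2^me^{-hm/8}\le e^{-hm/16}$.

For $m=2$, Schur's lemma gives $\E_a\tr w=\tr u_1\tr u_2$ if the signs differ. If they agree, the expansion gives $O(1/N)$. The exceptional probability is $2e^{-h}\le e^{-h/8}$.

Finally apply (P1), since $\tr w$ is $m/\sqrt N$-Lipschitz in $a$.
\end{proof}

\subsection{A bound from perturbation}
Lemma \ref{SD} gives nothing beyond level $N^2$, and it degrades as that level is approached. The following proposition is the central step of the paper.

\begin{proposition}\label{pert}
There are absolute constants $t_0\ge3$ and $c_1>0$ with the following property. Suppose that $g$ has property $E(h,10^{-3},L)$ with $h\ge N^{3/2}$, and let $b=\lceil Lh\rceil$. Let $p\le N$ be a positive integer and $t\ge t_0$. Let $m\ge100$ be a power of $100$ with $pNt/h\le m\le N/64$. Then, with probability at least $1-e^{-c_1pNt}$ over a Haar-random $a$,
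\[\sup_{z\in\mathbb C^{N\times N}}\nu^m\{w:\|w(g,a)-z\|_2\le\tfrac12e^{-t}\}\le e^{-c_1pNt}.\]
\end{proposition}

We keep these hypotheses throughout the subsection. Put $\epsilon=e^{-t}$ and $\eta=\epsilon^{1/4}/\sqrt m$. For $a\in G$ and $X\in\mathfrak g$, write $w(\theta)=w(g,ae^{\theta X})$. Then $\dot w(0)w(0)^{-1}=J(w)X$, where the Fox derivative $J(w)\in\operatorname{End}\mathfrak g$ is defined by
\[J(x_i)=0,\qquad J(a)=\Ad(a),\qquad J(ww')=J(w)+\Ad(w(0))J(w').\]

\begin{lemma}\label{sep}
Fix $a$, and let $w,w'$ be independent with law $\nu^m$. Then
\[\PP\big(\|J(w)-J(w')\|_2^2<m/16\big)\le e^{-hm/20}.\]
\end{lemma}

\begin{proof}
Give matrices the inner product $\langle A,B\rangle=\tr AB^*$. Let $u,u'$ be independent with law $\mu^b$, and let $Y$ be a unit vector. Condition on $|\langle u,Y\rangle|,|\langle u',Y\rangle|\ge1/20$. The conditional covariance operator of $u$ has norm at least $20^{-2}$, so the conditional mean of $|\langle u,u'\rangle|^2$ is at least $20^{-4}$. Hence $|\tr u^{-1}u'|>10^{-3}$ with conditional probability at least $c$. Property $E$ now gives $\PP(|\langle u,Y\rangle|\ge1/20)\le Ce^{-h/2}$. By a $\frac12$-net, the projection of $u$ onto a fixed subspace of complex dimension at most $2m$ has norm greater than $1/10$ with probability at most $C5^{4m}e^{-h/2}\le e^{-h/4}$.

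We have $J(w)-J(w')=\sum_{j=1}^{2m}e_j\Ad(y_j)$, with signs $e_j$ and one term for each $\nu$-step. Given the earlier steps and $e_j$, the matrix $y_j$ is a two-sided translate of a word with law $\mu^b$. Call $j$ \emph{bad} if the projection of $y_j$ onto the span of the earlier $y_i$ has norm greater than $1/10$. Except with probability $4^me^{-hm/16}\le e^{-hm/20}$, fewer than $m/4$ indices are bad.

In that case the Gram matrix $\Gamma$ of the other $y_j$ has size at least $7m/4$, unit diagonal, and determinant at least $0.99^{2m}$. Summing $x-1-\ln x$ over its eigenvalues shows that at most $m/8$ of them are below $\frac12$. So $\Gamma^{1/2}\operatorname{diag}(e_j)\Gamma^{1/2}$ has at least $3m/2$ singular values $\ge\frac12$. Restoring the bad terms changes $\sum e_j\langle\cdot,y_j\rangle y_j$ by rank at most $m/4$. So this operator has at least $m$ singular values $\ge\frac12$, and
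\[\sum_{i,j}e_ie_j|\langle y_i,y_j\rangle|^2\ge m/4.\]
By \eqref{trad}, $\|J(w)-J(w')\|_\HS^2\ge N^2m/8-4m^2N\ge N^2m/16$. Finally, $\dim\mathfrak g\le N^2$.
\end{proof}

By a \emph{reversible labelled chain} we mean a stationary Markov chain $(\xi_j)$ whose transitions carry labels $v_j$ from a finite subset of $F_{k+1}$, such that $(\xi_0,v_1,\xi_1)$ and $(\xi_1,v_1^{-1},\xi_0)$ have the same law. Put $w_j=v_1\cdots v_j$. The next lemma is the forward--backward martingale argument of \cite{LZ,NPSS}, in the equivariant form of \cite{NP}.

\begin{lemma}\label{markov}
Let $p'\in\{2,4\}$, and let $F_{k+1}$ act on a space of matrices by linear isometries of $\|\cdot\|_{p'}$. Let $\Phi$ be a map from $F_{k+1}$ to this space with $\Phi(v^{-1})=-v^{-1}\cdot\Phi(v)$. For any reversible labelled chain and any $n\ge1$,
\[\Big\|\sum_{j=1}^nw_{j-1}\cdot\Phi(v_j)\Big\|_{L^{p'}}\le5\sqrt n\,\|\Phi(v_1)\|_{L^{p'}}.\]
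\end{lemma}

\begin{proof}
Let $\Sigma$ denote the sum, and let $\Psi(\xi)=\E[\Phi(v_1)\mid\xi_0=\xi]$. Put
\[M=\sum_{j=1}^nw_{j-1}\cdot(\Phi(v_j)-\Psi(\xi_{j-1})),\qquad M'=\sum_{j=1}^nw_j\cdot(\Phi(v_j^{-1})-\Psi(\xi_j)).\]
The first is a sum of martingale differences, so $\|M\|_{L^{p'}}\le2\sqrt{3n}\|\Phi(v_1)\|_{L^{p'}}$ by (P4). By reversibility, $w_n^{-1}\cdot M'$ has the same law as $M$. The lemma follows from the identity $2\Sigma=M-M'+\Psi(\xi_0)-w_n\cdot\Psi(\xi_n)$.
\end{proof}

For a word $w$ put $W=w(\eta)w(0)^{-1}$. Call $w$ \emph{regular} if
\begin{equation}\label{regular}
\|J(w)\|_4\le K\sqrt m,\qquad\|W-1\|_4\le K\epsilon^{1/4},\qquad\|W-1-\eta J(w)X\|_2\le K\epsilon^{1/2}.
\end{equation}
Eventually $X$ will be Gaussian in $\mathfrak g$ with covariance $I/N$. For such $X$ we have $\E\|X\|_4^4\le C$. Fix an absolute constant $C_0$ with $\PP(\|X\|_4\le C_0)\ge\frac12$.

\begin{lemma}\label{reg}
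There is an absolute constant $K$ with the following property. Fix $a$, and fix $X$ with $\|X\|_4\le C_0$. For every reversible labelled chain with labels in $\operatorname{supp}\nu\cup\{1\}$, the word $w_m$ is regular with probability at least $0.9$.
\end{lemma}

\begin{proof}
Lemma \ref{markov} gives $\|J(w_m)\|_{L^4}\le5\sqrt m$.

Fix $\theta$, and let a word $w$ act on $\mathfrak g$ by conjugation by $w(\theta)$. Put $S(w)=\dot w(\theta)w(\theta)^{-1}$, and let $A(w)$ be its derivative in $\theta$. Then
\[S(ww')=S(w)+w\cdot S(w'),\qquad A(ww')=A(w)+w\cdot A(w')+[S(w),w\cdot S(w')].\]
Taking $w'=w^{-1}$ shows that both $S$ and $A$ satisfy the hypothesis on $\Phi$ in Lemma \ref{markov}. A label contains at most one letter $a^{\pm1}$. So $\|S(v_1)\|_4\le C_0$ and $A(v_1)=0$, and in particular $\|S(w_n)\|_{L^4}\le5C_0\sqrt n$.

Put $\alpha_n=\|A(w_n)\|_{L^2}$. Divide $w_{100n}$ into $100$ blocks of length $n$. These blocks are the labels of a reversible labelled chain. Apply Lemma \ref{markov} to the terms involving $A$, and H\"older's inequality to the commutators. This gives
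\[\alpha_{100n}\le50\alpha_n+Cn.\]
Since $\alpha_1=0$ and $m$ is a power of $100$, we get $\alpha_m\le Cm$.

Now $\dot w=Sw$ and $\ddot w=(A+S^2)w$, and the bounds above are uniform in $\theta$. For $w=w_m$, Taylor's formula gives $\|W-1\|_{L^4}\le C\eta\sqrt m$ and $\|W-1-\eta J(w)X\|_{L^2}\le C\eta^2m$. Markov's inequality finishes the proof.
\end{proof}

Let $\mathbb Y$ be the unit sphere of $\mathbb C^{N\times p}$, with the Euclidean distance and the uniform probability measure. Words act on $\mathbb Y$ by left multiplication by $w(\eta)$. Define
\begin{align*}
P&=\nu^{2m}\{w:\|w(\eta)-1\|_2\le\epsilon\},\\
Q(y)&=(\nu^m\otimes\nu^m)\{(w,w'):w,w'\text{ regular},\ |wy-w'y|\le30\epsilon\}.
\end{align*}
The next lemma says that if returns are frequent, then so are collisions between regular words.

\begin{lemma}\label{folner}
For any $a$, and any $X$ with $\|X\|_4\le C_0$, we have $\int_{\mathbb Y}Q\ge C^{-pN}P^5$.
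\end{lemma}

\begin{proof}
Assume $P>0$. All balls below are closed. Since $\int|wy-y|^2dy=\|w(\eta)-1\|_2^2$, the set
\[\mathbb Y_0=\big\{y:\nu^{2m}\{w:|wy-y|\le2\epsilon\}\ge P/2\big\}\]
has measure at least $P/4$. For $y\in\mathbb Y$, let $\mathfrak o_y$ be the sum over $0\le j\le2m$ of the laws of $wy$ with $w\sim\nu^j$. Put $\theta=P/(4(2m+1))$.

\emph{A small set that confines the walk.} Fix $y\in\mathbb Y_0$, and let
\[F=\{\xi:\mathfrak o_y(B(\xi,3\epsilon))\ge\theta\}.\]
A maximal $6\epsilon$-separated subset of $F$ has $M\le(2m+1)/\theta$ points $\xi^{(\alpha)}$. Partition $F$ into measurable sets $F_\alpha\subseteq B(\xi^{(\alpha)},6\epsilon)$. Let $Tf(\xi)=\sum_v\nu(v)f(v^{-1}\xi)$, let $T_F=1_FT1_F$, and put $\Lambda_F=\|T_F\|$ on $L^2(\mathbb Y)$.

Run the $\nu$-walk $w_j$ from the identity, and let $\xi_j=w_j^{-1}\xi$ for a point $\xi\in B(y,\epsilon)$. With probability at least $P/2$ we have $|w_{2m}^{-1}y-y|\le2\epsilon$, and then $\xi_{2m}\in B(y,3\epsilon)$. Given $w_j$, this event requires $vy\in B(\xi_j,3\epsilon)$, where $v\sim\nu^{2m-j}$ is the remaining word. If $\xi_j\notin F$, that has probability less than $\theta$. So with probability at least $P/4$ the event occurs and $\xi_0,\dots,\xi_{2m}$ all lie in $F$. Consequently
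\[\langle T_F^{2m}1_{B(y,3\epsilon)},1_{B(y,\epsilon)}\rangle\ge\tfrac P4\,|B(y,\epsilon)|.\]
The ratio of the measures of these two balls is at most $C^{pN}$. Hence $\Lambda_F^{2m}\ge C^{-pN}P$.

\emph{A stationary chain.} We use a Doob transform. The operator $T_F$ is self-adjoint and preserves positivity. Choose a unit vector $\phi\ge0$ supported in $F$, and a number $\Lambda'>\Lambda_F$, such that $1-\langle T_F\phi,\phi\rangle/\Lambda'\le1/(200m)$. Put $\psi=(1-T_F/\Lambda')^{-1}\phi$. This function is nonnegative and supported in $F$. By Jensen's inequality, $\|\psi\|\ge\langle\psi,\phi\rangle\ge200m$.

Start a chain from the density $\psi^2/\|\psi\|^2$. From $\xi$, move to $v^{-1}\xi$ with label $v$ with probability
\[\frac{\nu(v)\psi(v^{-1}\xi)}{\Lambda'\psi(\xi)}.\]
With the remaining probability $\phi(\xi)/\psi(\xi)$, stay at $\xi$ with label $1$. This is a reversible labelled chain. Each step is a stay with probability $\langle\phi,\psi\rangle/\|\psi\|^2\le1/(200m)$. By Lemma \ref{reg}, with probability at least $\frac12$ none of the first $m$ steps is a stay and $w_m$ is regular. The transition probabilities telescope, so
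\[\sum_{w\text{ regular}}\nu^m(w)\int\psi(w^{-1}\xi)\psi(\xi)\,d\xi\ge\tfrac12\Lambda_F^m\|\psi\|^2.\]

\emph{Collisions.} Split $\psi=\sum_\alpha\psi1_{F_\alpha}$, and note that $(\sum_\alpha\|\psi1_{F_\alpha}\|)^2\le M\|\psi\|^2$. By Cauchy--Schwarz, there are $\alpha,\alpha'$ such that
\[\nu^m\{w\text{ regular}:wF_\alpha\cap F_{\alpha'}\ne\emptyset\}\ge\Lambda_F^m/(2M).\]
Every such $w$ maps $B(\xi^{(\alpha)},3\epsilon)$ into $B(\xi^{(\alpha')},15\epsilon)$. So on the former ball $Q\ge\Lambda_F^{2m}/(4M^2)\ge Q_0$, where $Q_0=C^{-pN}P^3$ does not depend on $y$. Here powers of $m\le N$ have been absorbed into $C^{pN}$.

We have shown that $\mathfrak o_y\{Q\ge Q_0\}\ge\theta$ for every $y\in\mathbb Y_0$. The average of $\mathfrak o_y$ over $y\in\mathbb Y$ is $2m+1$ times the uniform measure. So $\{Q\ge Q_0\}$ has measure at least $\theta P/(4(2m+1))$, and the lemma follows.
\end{proof}

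\begin{proof}[Proof of Proposition \ref{pert}]
Let $a$ be Haar-random, let $X$ be an independent Gaussian with covariance $I/N$, and let $y$ be uniform in $\mathbb Y$. We bound $\E Q(y)$ from above.

Fix $a,w,w'$, and put $J'=J(w')-J(w)$. By Lemma \ref{sep} we may assume $\|J'\|_2^2\ge m/16$, at a cost $e^{-hm/20}$. We may also assume $\|J'\|_4\le2K\sqrt m$, since otherwise one of the words is not regular. These conditions do not involve $X$. By the Paley--Zygmund inequality, $J'$ has at least $c_2N^2$ singular values $\ge c_2\sqrt m$, for an absolute constant $c_2\le\frac1{10}$. Put $\kappa=c_2/16$.

If both words are regular, then \eqref{regular} gives
\[\|W^{-1}W'-1-\eta J'X\|_2\le C\epsilon^{1/2},\]
where $W'=w'(\eta)w'(0)^{-1}$. Also $w(\eta)^{-1}w'(\eta)=w(0)^{-1}W^{-1}W'w'(0)$. Suppose that $w(\eta)^{-1}w'(\eta)-1$ is not $(\kappa,\epsilon^{1/2})$-large. By (P3), $\eta J'X$ then lies within $C\epsilon^{1/2}$, in $\|\cdot\|_2$, of one of $(C\epsilon^{-1/2})^{4\kappa N^2}$ matrices that do not depend on $X$. By (P2), this has probability at most
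\[(C\epsilon^{-1/2})^{4\kappa N^2}(C\epsilon^{1/4})^{c_2N^2}\le C^{N^2}\epsilon^{c_2N^2/8}.\]
If instead the matrix is $(\kappa,\epsilon^{1/2})$-large, then (P2) applied to $y$ shows that $|wy-w'y|\le30\epsilon$ has probability at most $(C\epsilon^{1/2})^{\kappa pN}$.

Since $hm\ge pNt$ and $p\le N$, we conclude that $\E Q(y)\le e^{-cpNt}$ once $t_0$ is large.

The element $ae^{\eta X}$ is Haar-distributed and independent of $X$, and $P$ depends only on this element. Lemma \ref{folner} therefore gives $\E P^5\le2C^{pN}e^{-cpNt}$. This is at most $e^{-cpNt/2}$ after increasing $t_0$. Two words within $\epsilon/2$ of the same matrix satisfy $\|w^{-1}w'-1\|_2\le\epsilon$. So the square of the supremum in the proposition, evaluated at $ae^{\eta X}$, is at most $P$. Markov's inequality completes the proof.
\end{proof}

\subsection{Iteration}
A tuple $g\in\tilde G^k$ and a representation $\pi$ of $\tilde G$ define a representation $\pi_g$ of $F_k$.

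\begin{proposition}\label{flat}
There are absolute constants $k_0,N_0$ and $\gamma,c_3>0$ with the following property. For $N\ge N_0$ there is a conjugation-invariant set $\mathcal F\subseteq\tilde G^{k_0}$ of Haar measure at least $0.99$ such that
\[\mathfrak m_{\pi_g\otimes\varrho}(\gamma)\le\exp\big(-c_3\min\{\ln\dim\pi,N^3\}\big)\]
for all $g\in\mathcal F$, all nontrivial irreducible $\pi$, and all finite-dimensional unitary representations $\varrho$ of $F_{k_0}$.
\end{proposition}

\begin{proof}
We adjoin Haar-random generators one at a time, a bounded number in all. Every constant $L$ below is absolute, and each step succeeds with probability tending to $1$ as $N\to\infty$. Property $E(h,\tau,L)$ implies $E(h',\tau,2L)$ for $h/2\le h'\le h$. So Steps 2--4 need only be carried out at $O(\ln N)$ levels, which justifies the union bounds. All the events used are invariant under simultaneous conjugation.

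\emph{Step 1: two generators have $E(h,N^{-0.01},100)$ for $\ln N\le h\le N^{0.05}$.} Let $w$ be a nontrivial reduced word of length $n\le N^{0.1}$. We follow the trajectory $\xi_0,\dots,\xi_n$ of a unit vector under its letters, in the manner of \cite{BS}. We work over the field $\mathbb R$, $\mathbb C$ or $\mathbb H$ that defines $G$.

Let $E_j$ be the span of $\xi_0,\dots,\xi_j$, and let $\alpha_j$ be the norm of the projection of $\xi_j$ onto $E_{j-1}$, with $\alpha_0=0$. As $w$ is reduced, the next letter $s$ has so far been revealed only on a subspace $E\subseteq E_{j-1}$, and $sE\subseteq E_j$. It sends the component of $\xi_j$ orthogonal to $E$ to a uniformly random direction orthogonal to $sE$. So $\E\alpha_{j+1}^2\le\E\alpha_j^2+Cn/N$.

The matrix $\E w$ is scalar, and hence $|\E\tr w|\le\E\alpha_n\le Cn/\sqrt N$. By (P1) and a union bound, we may assume that all these words have $|\tr w|\le N^{-0.2}$.

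Kesten's bound gives $\mu^n\{1\}\le e^{-n/15}$. For $j=\lceil10h/\ln N\rceil$ and $n=\lfloor100h\rfloor$, it follows that $\int|\tr w|^{2j}d\mu^n\le2N^{-0.4j}$. This integral is the normalized trace of the $n$th power of an operator with spectrum in $[0,1]$, so it decreases in $n$. Markov's inequality finishes the step.

\emph{Step 2: $E(h,N^{-0.01},L)$ for $\ln N\le h\le N^{1.6}$.} Suppose this is known for $h\le N^\alpha$, where $\alpha\le1.6$. Apply Lemma \ref{SD} with $u=N^{-0.1}$ and an even $m$ with $400\le m\le N^{10^{-4}}$. The second expression for $\tau'$ is at most $N^{-0.2}$. Hence
\[\E_a\nu^m\{|\tr w|>N^{-0.05}\}\le2e^{-hm/16}.\]
By Markov's inequality and Lemma \ref{transfer} with $H=hm/40$, the enlarged tuple has $E(hm/400,N^{-0.01},L')$. Thus one new generator increases $\alpha$ by $10^{-4}/2$. Repeat a bounded number of times.

\emph{Step 3: $E(h,\tau_1,L)$ for $N^{3/2}\le h\le cN^2$, with an absolute $\tau_1<1$.} Apply Proposition \ref{pert} at level $N^{3/2}$, with $t=t_0$, $\sqrt N\le p\le N$, and the least admissible $m$. Then $bm\le CpN$. The set $\{s\in G:|\tr s|>1-e^{-2t_0}/32\}$ is covered by a bounded number of $\|\cdot\|_2$-balls of radius $e^{-t_0}/2$. So its $\nu^m$-measure is at most $e^{-cpN}$. Apply Lemma \ref{transfer}.

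\emph{Step 4: $E(h,10^{-16},L)$ for $N^{3/2}\le h\le c_4N^2$.} Apply Lemma \ref{SD} with $m=2$ and $u=(\tau^{1.8}-\tau^2)/2$, followed by Lemma \ref{transfer}. This replaces $\tau$ by $\tau^{1.35}$, and shrinks the largest level by a constant factor. A bounded number of repetitions suffices.

\emph{Step 5: conclusion.} Adjoin one more generator $a$. Let $D=\ln\dim\pi$. We have $|\tr(\pi_g\otimes\varrho)(w)|\le|\bar\chi_\pi(w)|$. So, by \eqref{mass} and Lemma \ref{compare}, it is enough to prove one of the following for some $H\ge c\min\{D,N^3\}$ and for an initial segment of the tuple:
\begin{itemize}
\item $\int|\bar\chi_\pi|\,d\mu^n\le6e^{-H}$ for some $n\le CH$;
\item $\int|\bar\chi_\pi|\,d\nu^m\le6e^{-H}$ for some even $m=o(H)$ with $bm\le CH$.
\end{itemize}
One then takes $\gamma$ small. We distinguish three ranges of $D$, using a constant $A$ fixed in the third.

If $D\le N^{1.6}$, use Step 2 with $h=D$, and Proposition \ref{char}(1).

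Suppose $N^{1.6}<D\le AN^2$. Let $h_1$ be the largest power of $2$ not exceeding $\min\{D,c_5N^2\}$, where $c_5\le c_4$ is small. Put $R=N^2/h_1\le2N^{0.4}$. Apply Lemma \ref{SD} to the tuple of Step 4, with
\[m=2\lceil\tfrac14\ln R\rceil,\qquad h=h_1/m,\qquad u=R^{-1/4}.\]
Here $\tau'\le0.3^m+30^m/N\le2R^{-1/2}$. Since $R\ge1/c_5$ is large, we also have $cu^2N^2/m^2\ge h_1$. So we may assume, for all the $O(\ln N)$ values of $h_1$, that
\[\nu^m\{|\tr w|>3R^{-1/4}\}\le e^{-h_1/40}.\]
Now $3R^{-1/4}\le\min\{\frac12,(D/N^2)^{1/250}\}$, so Proposition \ref{char}(1) applies.

Finally suppose $D>AN^2$. Apply Proposition \ref{pert} to the tuple of Step 4, with $h=c_4N^2$, $p=N$, and the least admissible $m$. We do this for all integers $t$ with $t_0\le t\le c_6N$, where $c_6$ is small enough that $m\le N/64$. Here $m\le Ct$ and $bm\le CN^2t$. By (P3) and a net of scalars, there is an absolute $\kappa>0$ such that the elements that are not $(\kappa,e^{-t}/8)$-spread are covered by $e^{c_1N^2t/2}$ balls of radius $e^{-t}/2$. These elements therefore have $\nu^m$-measure at most $e^{-c_1N^2t/2}$. Take
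\[A=2A_\kappa(t_0+4),\qquad t=\big\lfloor\min\{D/(2A_\kappa N^2),c_6N\}\big\rfloor.\]
Then $t\ge t_0$ and $e^{-t}/8\ge e^{-D/(A_\kappa N^2)}$, so Proposition \ref{char}(2) applies.
\end{proof}

\section{Equidistributed cover}

\subsection{Spectral gap}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
We may assume that $\K$ is simply connected, so that it is the product of its simple factors. Let $g_1,\dots,g_k$ be independent and Haar-random. We first show that, with probability at least $1-\delta$,
\begin{equation}\label{onesided}
\sum_{j=1}^k\big(2-\pi(g_j)-\pi(g_j)^{-1}\big)\succeq ck
\end{equation}
for all the representations in the theorem. Write $D=\ln\dim\pi$. We may assume that the constant $N_0$ of Proposition \ref{flat} satisfies $N_0\ge16$ and $c_3\ln N_0\ge16$.

Suppose $d_*\le N_0^2$, so that $D\le N_0^3\Lambda$. The operators $A_j=\frac14(\pi(g_j)+\pi(g_j)^{-1})$ have mean zero and norm at most $\frac12$. Hence $\E e^{A_j}\preceq e^{1/8}I$. By (P5) with $u=k/4$, the inequality \eqref{onesided} fails for $\pi$ with probability at most $e^{D-k/8}\le e^{-2D-k/16}$. Sum over $\pi$ using (P6).

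Otherwise every simple factor has the form $\tilde G_i$ with matrix size $N_i\ge N_0$. Write $\pi=\bigotimes\pi_i$, and choose $i$ with $\ln\dim\pi_i\ge D/r$. Since $N_i^3\ge d_*^{3/2}\ge D/\Lambda$,
\[H:=c_3\min\{\ln\dim\pi_i,N_i^3\}\ge\max\{16,\ c_3D/(r+\Lambda)\}.\]

Form $B=\lfloor k/k_0\rfloor$ disjoint blocks of $k_0$ generators. Call a block \emph{good} if its component in $\tilde G_i$ lies in $\mathcal F$. For a good block $j$, let $\Pi_j$ be the spectral projection of its operator $\mathcal L_{k_0}$ in $\pi$ onto $[0,\gamma]$. For the other blocks let $\Pi_j=0$. By conjugation invariance and Schur's lemma, $\E\Pi_j$ is a scalar. By Proposition \ref{flat}, this scalar is at most $e^{-H}$. So $\E e^{H\Pi_j}\preceq2I$, and (P5) gives
\[\PP\Big(\Big\|\sum_j\Pi_j\Big\|\ge B/4\Big)\le e^D2^Be^{-HB/4}\le e^{-2D-B},\]
provided $B\ge24(r+\Lambda)/c_3$. By (P6), the sum of these probabilities over $\pi$ is at most $2^re^{-B}$. Except with probability $re^{-cB}$, at least $3B/4$ blocks are good for each factor. Outside these events, the left side of \eqref{onesided} is at least $\gamma\sum_{j\text{ good}}(1-\Pi_j)\succeq\gamma B/2$. This proves \eqref{onesided}.

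Now apply \eqref{onesided} to the $\lfloor k/2\rfloor$ independent Haar-random elements $g_j=s_{2j-1}^{-1}s_{2j}$. For a unit vector $v$,
\[\big|\tfrac12(\pi(s_{2j-1})+\pi(s_{2j}))v\big|^2=1-\tfrac14|\pi(g_j)v-v|^2.\]
Averaging over $j$ and using convexity proves the theorem. If $k$ is odd, the unpaired term changes only the constant.
\end{proof}

\subsection{Random cover and Wasserstein distance}
Let $\mathcal A$ be the averaging operator of $\hat{\mathcal S}$, or of $\mathcal S$, on $L^2(\M)$. The orthogonal complement of the constants in $\mathcal E_\lambda$ is a sum of nontrivial irreducible representations, each of dimension at most $\dim\mathcal E_\lambda$. So Theorem \ref{thm:gap} bounds $\mathcal A$ on this space. As in \cite{Na,Ch}, we pass to covers through the heat kernel.

\begin{proof}[Proof of Theorem \ref{thm:cover}]
It suffices to prove both conclusions with $12\epsilon$ in place of $\epsilon$, since rescaling $\epsilon$ changes only $C$. Let $t$ and $\lambda_*$ be as in Lemma \ref{heat}. By that lemma and Theorem \ref{thm:gap}, with probability at least $1-\delta$ we have $\|\mathcal A\|\le1-c$ on the nonconstant part of $\mathcal E_{\lambda_*}$.

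Let $F(p,y)$ be the average of $H_{3t}(wp,y)$ over the words $w$ of length $\ell$. The reproducing kernel of the $\lambda$-eigenspace at any point has squared norm $d_\lambda$. Hence
\begin{equation}\label{sup}
|F(p,y)-1|\le(1-c)^\ell\sum_{0<\lambda\le\lambda_*}e^{-3t\lambda}d_\lambda+\sum_{\lambda>\lambda_*}e^{-3t\lambda}d_\lambda\le\epsilon
\end{equation}
for all $p,y\in\M$ and $\ell\ge Cd\ln(1/\epsilon)$.

By the second moment bound in Lemma \ref{heat}, the measure $F(p,\cdot)\sigma^\M$ is within $\sqrt6\,\epsilon$ of $\nu_{\ell,p}$ in $W_1$. By \eqref{sup}, it is within $\epsilon$ of $\sigma^\M$. This proves (2).

For (1), write $H_{3t}(x,\cdot)=f_x+f'_x$, where $f_x$ is the restriction to $B(x,6\epsilon)$. Then $\int f'_x\,d\sigma^\M\le\frac16$, and $\frac12\le F\le\frac32$ by \eqref{sup}. Averaging over $w$,
\[\E_w\langle f_{wp},f_y\rangle\ge\int F(p,x)f_y(x)\,d\sigma^\M(x)-\int f'_p(x)F(x,y)\,d\sigma^\M(x)\ge\frac5{12}-\frac14>0.\]
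So for every $y$, some word satisfies $\operatorname{dist}(wp,y)\le12\epsilon$.
\end{proof}

\subsection{Approximate $(\lambda,2)$-design}

\begin{proof}[Proof of Theorem \ref{thm:design}]
By Theorem \ref{thm:gap}, with probability at least $1-\delta$ we have $\|\mathcal A\|\le1-c$ on the nonconstant part of $\mathcal E_\lambda$. Let $\phi\in\mathcal E_\lambda$ have mean zero. By homogeneity, $\|\cdot\|_\infty\le(\dim\mathcal E_\lambda)^{1/2}\|\cdot\|_{L^2}$ on $\mathcal E_\lambda$. Therefore
\[\Big|\int\phi\,d\nu_{\ell,p}\Big|=|\mathcal A^\ell\phi(p)|\le(\dim\mathcal E_\lambda)^{1/2}(1-c)^\ell\|\phi\|_{L^2}\le\upsilon\|\phi\|_{L^2}.\qedhere\]
\end{proof}

\section{Conclusions}

Fix the failure probability. On an irreducible symmetric space of compact type and dimension $d$, a bounded number of random isometries then yields an equidistributed $\epsilon$-cover with $\epsilon^{-O(d)}$ points, for every $\epsilon$ between $e^{-\sqrt d}$ and $\frac12$. All constants are independent of the space. The same kind of bound holds for approximate designs whose test space has dimension at most $\exp(d_*^{3/2})$.

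The constants are very large, and the proof does not show that two isometries suffice. It also leaves open whether a bounded number of isometries gives a gap at all scales, which would contain the conjecture of \cite{GJS} for large tuples.

\end{document}
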